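# Specification tests in nonparametric regression: the critical weight and the exact detection boundary

Claude

*Autonomous unpublished manuscript*

## Abstract

In the model $Y=m(X)+\sigma(X)\varepsilon$ with univariate $X$, independence of $\varepsilon$ and $X$ has been tested with an empirical process divided by a power $\beta<1/2$ of its variance. We treat the critical power $\beta=1/2$, on all dyadic rectangles at once, for a rank process built from blocks of neighbouring observations. The error density is assumed positive, with finite Fisher-type integrals. If $m$ and $\sigma$ are Hölder continuous of order $s>1/4$, the resulting statistics have distribution-free limits. A single test then detects a regular change in the shape of the errors on an unknown interval of length $h$, once its Kullback–Leibler divergence from the location-scale family tends to infinity and exceeds $(1+\eta)\log(1/h)$. For changes orthogonal to location and scale and $h\to0$, no test does better, even if $m$, $\sigma$ and the error density are known. For changes along a fixed bounded direction of this kind with $\gamma$-Hölder amplitude, the test attains the exact minimax constant in the interior supremum norm. With a restricted range of scales this needs only $s>\gamma/(4\gamma+2)$. An example with logistic errors shows that the threshold cannot be lowered in general.

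*JEL classification:* C12; C14; C52

*Keywords:* Detection boundary; Empirical process; Location-scale regression; Minimax testing; Multiscale statistic; Test for independence

## 1. Introduction

Let $(X_1,Y_1),\dots,(X_n,Y_n)$ be independent copies of a pair of real random variables satisfying

$$Y=m(X)+\sigma(X)\varepsilon, \tag{1.1}$$

with unknown curves $m$ and $\sigma>0$. We test the hypothesis $H_0$ that $\varepsilon$ is independent of $X$, with an unknown density $f$. Under $H_0$ the covariate affects the location and scale of the response, but not its shape.

Einmahl and Van Keilegom (2008a) introduced tests for $H_0$ based on the independence process of covariates and kernel residuals. Their main theorem divides this process by $\{F_X(1-F_X)F_\varepsilon(1-F_\varepsilon)\}^\beta$, with $\beta<1/2$, and gives a distribution-free limit. Other tests are due to Neumeyer (2009), Hlávka et al. (2011), Neumeyer et al. (2016) and Birke et al. (2017). Wornbard et al. (2026) study debiased kernel measures of dependence between covariates and additive noise. As far as we know, none of this work covers $\beta=1/2$ or identifies an exact detection boundary.

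The distribution-free limit for kernel residuals needs a qualification. The expansion of Neumeyer et al. (2016, Section 3.1) contains the additional term $(1\{X\le x\}-F_X(x))f(y)\{\varepsilon+y(\varepsilon^2-1)/2\}$. For normal errors this changes the variance factor at $y=0$ from $1/4$ to $1/4-1/(2\pi)$. The term is lost in the second part of Lemma A.1 of Einmahl and Van Keilegom (2008a), where the centring is not conditional on $X_i$. We do not use that lemma, and we replace kernel residuals by location-scale invariants of small blocks.

Suppose that $f$ is positive and twice continuously differentiable with finite Fisher-type integrals, and that $m$ and $\log\sigma$ are $s$-Hölder on the scale of $F_X$. Our results are as follows.

* For $s>1/4$ we obtain distribution-free limits at $\beta=1/2$, for suprema over all dyadic rectangles and over sliding windows (Theorem 2.2).
* One test detects the regular changes of shape defined in Section 3, on an unknown interval of length $h$, when their Kullback–Leibler information diverges and exceeds $(1+\eta)\log(1/h)$. The interval may contain up to $n^w$ observations, where $w\le1$ and $w<4s$ (Theorem 3.1).
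* The constant 1 is optimal as $h\to0$, for changes orthogonal to location and scale. For logistic errors, the exponent $4s$ is optimal too (Theorem 3.2).
* For a $\gamma$-Hölder amplitude along a fixed bounded orthogonal direction, the test attains the exact minimax constant in the interior supremum norm, provided $2\gamma/(2\gamma+1)<w<4s$ (Theorem 3.3).

These are first-order asymptotic results, and we do not study finite-sample power. Our condition on $f$ differs from that of Einmahl and Van Keilegom (2008a); both cover normal and Student errors.

Several ingredients are borrowed. Testing the type of a distribution from invariants of small samples goes back to Petrov (1956), and Einmahl and Van Keilegom (2008b) eliminate $m$ by differencing neighbours. The additive scale correction is due to Dümbgen and Spokoiny (2001); Rivera and Walther (2013) combine it with root likelihood ratios. Dyadic approximation of intervals is used by Arias-Castro et al. (2005). Rank scans without nuisance curves are studied by Rohde (2008) and Arias-Castro et al. (2018). The optimality of multinomial likelihood ratios is due to Hoeffding (1965), and the white noise version of our minimax constant to Lepski and Tsybakov (2000). The threshold $\gamma/(4\gamma+2)$ also occurs in variance function estimation (Wang et al., 2008; Shen et al., 2020), and our lower bound for rough $m$ adapts the mixture arguments used there.

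Section 2 defines the statistics and derives their null distributions. Section 3 deals with power. The Appendix contains the assumptions and two lemmas.

## 2. Main results

The assumptions (X), (S) and (F) are stated in the Appendix. Our statistics use the $X_i$ only through their order, so we take $X$ uniform on $[0,1]$. For a density $g$ and $\theta\in\mathbb R^2$, write $g^\theta(y)=e^{-\theta_2}g(e^{-\theta_2}(y-\theta_1))$; the densities $g^\theta$ form the *type* of $g$. The Hellinger distance is $d_H(p,q)=\|\sqrt p-\sqrt q\|_2$, and $C$ denotes a constant that may change from line to line.

Fix $k\ge3$ and let $M=\lfloor n/k\rfloor$. Sort the observations by their covariates and cut the first $kM$ into consecutive blocks of size $k$. If $Y_{b:1}<\dots<Y_{b:k}$ are the ordered responses in block $b$, its *configuration* is

$$A_b=\left(\frac{Y_{b:j}-Y_{b:1}}{Y_{b:k}-Y_{b:1}}\right)_{j=2}^{k-1}.$$

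Let $\phi_k:(0,1)^{k-2}\to\mathbb R$ be any fixed Borel injection, for instance interleaving of binary digits. Put $V_b=\phi_k(A_b)$, and let $R_b$ be the rank of $V_b$ among $V_1,\dots,V_M$.

Let $Q_k(g)$ be the law of the configuration of $k$ independent variables with density $g$. Let $\Lambda$ be the distribution function of $V$ under $Q_k(f)$, and put $\xi_b=\Lambda(V_b)$. Under $Q_k(f)$, $\xi$ is uniform and determines $A$ almost surely. Since $f>0$, the $\xi_b$ have ranks $R_b$ almost surely whenever the responses have conditional densities.

The first result removes the unknown curves.

**Theorem 2.1.** *Assume (X), (S) and (F). Under $H_0$, the total variation distance between the law of $(R_1,\dots,R_M)$ and that of a uniform random permutation is at most $Ck^{5/2}n^{1/2-2s}$. The constant depends only on the constants in (S) and (F).*

**Proof.** Condition on the covariates, and let $d_b$ be the range of those in block $b$. Standardize the block by the values of $m$ and $\sigma$ at its first covariate. This leaves $A_b$ unchanged, and the responses then have densities $f^{\theta_i}$ with $|\theta_i|\le C_0d_b^s$. By Lemma A.1, the conditional law of $A_b$ is within Hellinger distance

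$$Ck\,d_b^{2s} \tag{2.1}$$

of $Q_k(f)$. The blocks are conditionally independent, and $d_H^2$ is subadditive over products. Hence the law of $(A_1,\dots,A_M)$ is within total variation distance $Ck(\sum_bEd_b^{4s})^{1/2}$ of $Q_k(f)^{\otimes M}$. Since $d_b$ is Beta$(k-1,n-k+2)$, we have $Ed_b^{4s}\le(Ed_b^4)^s\le C(k/n)^{4s}$. $\square$

The Kolmogorov–Smirnov, Cramér–von Mises and Anderson–Darling statistics depend only on ranks. For $s>1/4$ and fixed $k$, their versions computed from the pairs $(b,V_b)$ therefore have the classical limits (Blum et al., 1961; de Wet, 1980). These are the limits in Theorem 2.3 of Einmahl and Van Keilegom (2008a).

We now turn to the critical weight. For a rectangle $B=I\times I'\subset(0,1]^2$ of area $|B|$, put

$$N(B)=\#\{b:(b/M,R_b/M)\in B\},\qquad \mu(B)=\frac{\#\{b:b/M\in I\}\,\#\{b:b/M\in I'\}}{M}.$$

Then $Z_n(B)=\{N(B)-\mu(B)\}/\sqrt M$ is the increment of the independence process over $B$. Let $\lambda(x)=x\log x-x+1$ and $r(x)=\operatorname{sgn}(x-1)\sqrt{2\lambda(x)}$, and define

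$$D(B)=\sqrt{\mu(B)}\;r\big(N(B)/\mu(B)\big),$$

with $D(B)=0$ if $\mu(B)=0$. This is the likelihood ratio form of $Z_n(B)/|B|^{1/2}$. Our first statistic is

$$S_{n,k}=\sup_{B\in\mathcal D}\Big\{|D(B)|-\sqrt{2\log(1/|B|)}\Big\},$$

where $\mathcal D$ consists of all products of two dyadic subintervals of $(0,1]$.

The second statistic adds squares over windows. For $J\ge3$, let

$$B_{laj}=\big((a-1)2^{-l},a2^{-l}\big]\times\big((j-1)/J,\,j/J\big],\qquad 1\le a\le2^l,\quad 1\le j\le J.$$

We call $l$ the level, $a$ the row and $j$ the column. Block $b$ lies in the row and column of the point $(b/M,R_b/M)$. The window $\mathcal W_{li}$ consists of the $B_{laj}$ with $i\le a<i+J$. Given $0<w\le1$, put $\mathcal L_n=\{l\ge1:\sqrt{\log n}\le n2^{-l}\le n^w\}$ and

$$T_{n,k,J}=\max_{l\in\mathcal L_n}\ \max_{1\le i\le2^l}\Big\{\Big(\sum_{B\in\mathcal W_{li}}D(B)^2\Big)^{1/2}-\sqrt{2\log2^l}\Big\}.$$

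Let $T^0_{n,k,J}$ denote this statistic computed from a uniform random permutation. Let $k_n=3+\lfloor\log\log n\rfloor$. Finally, let $W_0(B)$ be the increment over $B$ of $W(t,t')-tW(1,t')-t'W(t,1)+tt'W(1,1)$, where $W$ is a Brownian sheet.

**Theorem 2.2.** *Assume (X), (S), (F) and $H_0$.*

*(i) Let $s>1/4$ and $w=1$. For fixed $k$ and $J$,*

$$S_{n,k}\xrightarrow{d}\sup_{B\in\mathcal D}\Big\{\frac{|W_0(B)|}{|B|^{1/2}}-\sqrt{2\log(1/|B|)}\Big\},$$

$$T_{n,k,J}\xrightarrow{d}\sup_{l\ge1}\max_{i\le 2^l}\Big\{\Big(\sum_{B\in\mathcal W_{li}}\frac{W_0(B)^2}{|B|}\Big)^{1/2}-\sqrt{2\log2^l}\Big\},$$

*and both limits are finite almost surely.*

*(ii) Let $s\in(0,1]$ be arbitrary and $w<4s$. There is a $c>0$ such that, for large $n$ and all $3\le k,J\le k_n$, the statistics can be coupled so that*

$$P\big(|T_{n,k,J}-T^0_{n,k,J}|>(\log n)^{-1/5}\big)\le n^{-c}.$$

*This holds uniformly over the models with given constants in (S) and (F).*

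**Proof.** (i) By Theorem 2.1 we may take the permutation to be uniform. Then $Z_n(B)$ converges in distribution to $W_0(B)$, jointly for finitely many $B$. Since $r(1)=0$ and $r'(1)=1$, $D(B)$ converges likewise to $W_0(B)/|B|^{1/2}$. Thus both statistics converge when restricted to $|B|\ge2^{-l_0}$ and $l\le l_0$, respectively.

For the smaller scales we need two tail bounds. The count $N(B)$ is hypergeometric. Its moment generating function is at most the binomial one (Hoeffding, 1963, Theorem 4), and hence at most the Poisson one. Chernoff's bound gives

$$P(|D(B)|\ge t)\le2e^{-t^2/2}. \tag{2.2}$$

Next, let $\pi_j$ be the fraction of all blocks that lie in column $j$. Consider a window containing at most $M/2$ blocks; all windows with $l>l_0$ qualify if $l_0$ and $n$ are large. The column labels of the $M$ blocks are distributed as independent draws from $\pi$, conditioned on having totals $M\pi$. So the law of the $M'$ labels in the window has a density, with respect to independent draws, of at most

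$$\max_oP\{\mathrm{Mult}(M-M',\pi)=o\}\big/P\{\mathrm{Mult}(M,\pi)=M\pi\}.$$

By Stirling's formula this is bounded by a constant depending only on $J$.

Now $G=\frac12\sum_{B\in\mathcal W_{li}}D(B)^2$ is a sum of at most $J$ terms $\nu\,KL(\hat\pi\|\pi)$, where $\nu$ is the number of blocks in a row and $\hat\pi$ is their label distribution. For independent draws, Agrawal (2020, Theorem I.3) proves $E\exp\{\tau\nu KL(\hat\pi\|\pi)\}\le(1-\tau)^{-(J-1)}$ for $0\le\tau<1$. Taking $\tau=t/(1+t)$ yields

$$P(G\ge t)\le C(1+t)^{J^2}e^{-t}. \tag{2.3}$$

There are $(l+1)2^l$ dyadic rectangles of area $2^{-l}$, and $2^l$ windows at level $l$. By (2.2) and (2.3), the probability that some term with $l>l_0$, in either statistic, exceeds a given $\eta>0$ is at most

$$C\sum_{l>l_0}l^{J^2}e^{-\eta\sqrt l}.$$

This tends to zero as $l_0\to\infty$, uniformly in $n$. The bound passes to the limits by the portmanteau theorem, so they are finite.

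The limits are also nonnegative. For the first, take $B=(0,1]^2$. For the second, the normalized increments in row $a$ have the form $\zeta_a-\bar\zeta$, where $\zeta_1,\dots,\zeta_{2^l}$ are independent standard normal vectors in a hyperplane of $\mathbb R^J$. The largest of their norms is at least $\sqrt{2\log2^l}-o_P(1)$.

Consequently, for large $l_0$ and $n$, with probability close to one the restricted statistic exceeds $-\eta$ and all other terms are at most $\eta$. The full and restricted statistics then differ by at most $2\eta$. This proves (i).

(ii) If $w=1$, apply Theorem 2.1. Otherwise choose $\eta>0$ with $w/2+3\eta<\min(2s,1/2)$, and put $p=n^{-w/2-3\eta}$. With probability $1-O(1/n)$, all spacings of the covariates are at most $2\log n/n$. Condition on such covariates. By (2.1), we can construct uniform variables $\xi_b^0$ such that the pairs $(\xi_b,\xi_b^0)$ are independent and $P(\xi_b\ne\xi_b^0)\le p$. Compute $T^0_{n,k,J}$ from the ranks of the $\xi_b^0$.

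By the Hoeffding and Dvoretzky–Kiefer–Wolfowitz inequalities, with probability $1-O(1/n)$ both empirical distribution functions are within $3p$ of the identity. A block then lies in the same column for both samples, unless $\xi_b\ne\xi_b^0$ or $\xi_b^0$ is within $3p$ of a point $j/J$. These exceptional events are independent and have probability at most $7Jp$.

A row of $\nu$ blocks contains $d$ or more exceptional blocks with probability at most $(7eJp\nu/d)^d$. For $d=\lceil\max(3/\eta,\nu n^{-w/2-\eta})\rceil$ this is at most $n^{-3}$. There are at most $2n$ rows over all levels. So, with probability $1-O(1/n)$, each count $N(B_{laj})$ differs between the two samples by at most $\max(3/\eta,\nu n^{-w/2-\eta})$.

We have $0<r'(x)\le C\{1+\log^+(1/x)\}$. A unit change in $N$ therefore changes $D$ by at most $C(2+\log\mu)/\sqrt\mu$ when $\mu\ge1$. Here $\nu/(2J)\le\mu\le\nu$ and $\sqrt{\log n}/(2k_n)\le\nu\le n^w$. By the triangle inequality in $\mathbb R^{J^2}$,

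$$|T_{n,k,J}-T^0_{n,k,J}|\le CJ^{3/2}\max_\nu\Big\{\frac{2+\log\nu}{\sqrt\nu}+n^{-\eta}\log n\Big\}=o\big((\log n)^{-1/5}\big).\qquad\square$$

Fix $\alpha\in(0,1)$, and let $c_{n,k,J}$ be the $(1-\alpha2^{4-k-J})$-quantile of $T^0_{n,k,J}$. It can be simulated without reference to the data. Our test $\Phi_n$ rejects $H_0$ when

$$T_{n,k,J}>c_{n,k,J}+(\log n)^{-1/5}\quad\text{for some }3\le k,J\le k_n. \tag{2.4}$$

Since $\sum_{k,J\ge3}2^{4-k-J}=1$, Theorem 2.2(ii) shows that its level is at most $\alpha+o(1)$ when $w<4s$, uniformly as stated there. If $s>1/4$ we may take $w=1$.

For fixed $k$ and $J$, the $c_{n,k,J}$ are bounded above. Indeed, $T^0_{n,k,J}$ is largest for $w=1$, and then it converges in distribution.

## 3. Power

Let (1.1) hold with $m$ and $\sigma$ satisfying (S), and let $\varepsilon$ have conditional density $g_{n,x}$ given $X=x$. Write $\|\cdot\|$ for the norm of $L^2(f)$. Let $\Pi$ be the projection onto the orthogonal complement of $1$, $f'/f$ and $1+yf'/f$, and put

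$$\kappa(g,f)=\inf_\theta KL(g^\theta\|f).$$

We consider three kinds of alternatives, with $I_n=[t_n,t_n+h_n]\subset[0,1]$.

$H_{1,A}$ (*weak changes*). Here $g_{n,x}=f(1+\rho_nv_{n,x})$ with $\rho_n\downarrow0$. The $v_{n,x}$ lie in one compact subset of $L^2(f)$, and $\|\int_0^1v_{n,x}\,dx\|\to0$. Also $\sup_{z\in[0,1]}\|v_{n,t_n+h_nz}-u_z\|\to0$ for a continuous curve $z\mapsto u_z$ in $L^2(f)$. Put

$$K_n=\tfrac12nh_n\rho_n^2\int_0^1\|\Pi u_z\|^2dz.$$

$H_{1,B}$ (*strong, short changes*). Here $h_n\to0$ and $g_{n,x}=f$ outside $I_n$. On $I_n$ we have $g_{n,t_n+h_nz}=p_z$, for a curve of densities that is continuous in $L^1$. Put

$$K_n=nh_n\int_0^1\kappa(p_z,f)\,dz,$$

where the integral is assumed finite.

$H_{1,C}$ (*fixed changes*). Here $\sup_x\|g_{n,x}-g_x\|_1\to0$, where $x\mapsto g_x$ is continuous in $L^1$ and the $g_x$ are not all of one type.

Under $H_{1,B}$, $K_n$ is the total divergence from the location-scale family of $f$. Under $H_{1,A}$ it is the quadratic form of this divergence on $I_n$. Taking $h_n=1$ in $H_{1,A}$ covers departures of any order larger than $n^{-1/2}$.

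**Theorem 3.1.** *Assume (X), (S), (F) and $w<4s$. The power of $\Phi_n$ tends to one under $H_{1,C}$. It also tends to one under $H_{1,A}$ and $H_{1,B}$, provided that $nh_n\le n^w$, $K_n\to\infty$ and, for some $\eta>0$,*

$$K_n\ge(1+\eta)\log(1/h_n). \tag{3.1}$$

**Proof.** It suffices to find fixed $k$ and $J$ with $T_{n,k,J}\to\infty$ in probability. We first treat $H_{1,A}$ and $H_{1,B}$, and set $\rho_n=1$ in the second case. Note that $nh_n\rho_n^2\to\infty$, and that (3.1) forces $nh_n\ge c\log n$ for some $c>0$.

*Step 1: the law of a block.* Let $\Gamma_ku=E_f\{\sum_{i\le k}u(\varepsilon_i)\mid\xi\}$, viewed as a function on $(0,1)$. Under $H_{1,A}$ put $d_z=\Gamma_ku_z$. Under $H_{1,B}$ let $1+d_z$ be the density of $\xi$ under $Q_k(p_z)$. In both cases $z\mapsto d_z$ is continuous in $L^1(0,1)$. Let $q_b$ be the density of $\xi_b$ given the covariates.

Under $H_{1,A}$, the errors of a block have joint density

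$$\prod_if(y_i)\Big\{1+\rho_n\sum_iv_{n,X_i}(y_i)\Big\},$$

up to $O(\rho_n^2)$ in $L^1$. The standardized responses arise from them by affine maps with parameters of order $O_P((\log n/n)^s)$, uniformly in $b$. These maps act as isometries of $L^1$.

By Lemma A.1, their effect on the law of $\xi_b$ through the leading term is $O_P((\log n/n)^{2s})$. This is $o_P(\rho_n)$, because $\rho_n^2\ge n^{-w}$ eventually. Their effect on the linear term is also $o_P(\rho_n)$, because they tend to the identity uniformly on compact subsets of $L^1$. By the symmetry of $\xi$ in the observations,

$$\max_b\|q_b-1-\rho_n\Gamma_k\bar v_b\|_1=o_P(\rho_n), \tag{3.2}$$

where $\bar v_b$ is the mean of $v_{n,X_i}$ over block $b$. The mean of the $\bar v_b$ tends to zero in probability in $L^2(f)$, by Chebyshev's inequality. Hence

$$\Big\|M^{-1}\sum_bq_b-1\Big\|_1=o_P(\rho_n). \tag{3.3}$$

Under $H_{1,B}$, continuity in $L^1$ gives $q_b=1+o_P(1)$ for blocks outside $I_n$, and $q_b=1+d_z+o_P(1)$ for blocks at $t_n+h_nz$, uniformly in $b$. Since $h_n\to0$, (3.3) holds again.

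*Step 2: the counts.* Choose $l$ with $h_n/J\le2^{-l}<2h_n/J$. Then $l\in\mathcal L_n$ for large $n$. Consider the rows all of whose covariates lie in $I_n$. With probability tending to one there are at most $J$ of them, so they belong to one window.

Let $U_a\subset[0,1]$ be the interval spanned by the values $(X_i-t_n)/h_n$ in such a row. By the Glivenko–Cantelli theorem, $|U_a|=2^{-l}/h_n+o_P(1)$, and these disjoint intervals leave a set of measure at most $4/J+o_P(1)$ uncovered. By Step 1, the mean of the $q_b$ over row $a$ equals

$$1+\rho_n|U_a|^{-1}\int_{U_a}d_z\,dz+o_P(\rho_n)\quad\text{in }L^1.$$

The empirical distribution function of $\nu$ independent variables is uniformly within $O_P(\nu^{-1/2})$ of its mean, whatever their laws; this follows from symmetrization and Doob's inequality. For our rows, and for the whole sample, this error is $o_P(\rho_n)$. By (3.3), the column boundaries on the $\xi$-scale are therefore $j/J+o_P(\rho_n)$. As the $d_z$ are uniformly integrable,

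$$\frac{N(B_{laj})}{\mu(B_{laj})}=1+\rho_n\bar d_{aj}+o_P(\rho_n),$$

where $\bar d_{aj}$ is the mean of $d_z(\xi)$ over $U_a\times((j-1)/J,j/J]$.

Put $\lambda_*(d)=d^2/2$ under $H_{1,A}$ and $\lambda_*(d)=\lambda(1+d)$ under $H_{1,B}$. Summing over these rows gives

$$\frac12\sum_{a,j}D(B_{laj})^2=\frac{nh_n\rho_n^2}{k}\Big\{\sum_{a,j}\frac{|U_a|}{J}\lambda_*(\bar d_{aj})+o_P(1)\Big\}. \tag{3.4}$$

*Step 3: choice of $k$ and $J$.* Consider any sequence of such grids whose mesh and uncovered area tend to zero. The cell averages of $d$, extended by zero, converge to $d$ in $L^1([0,1]^2)$. By Fatou's lemma, the lower limit of the sums in braces in (3.4) is at least $\iint\lambda_*(d)$.

This integral equals $\frac12\int\|\Gamma_ku_z\|_2^2\,dz$ under $H_{1,A}$, and $\int KL(Q_k(p_z)\|Q_k(f))\,dz$ under $H_{1,B}$. By Lemma A.2 and Fatou's lemma,

$$\liminf_{k\to\infty}k^{-1}\iint\lambda_*(d)\ge\frac{K_n}{nh_n\rho_n^2},$$

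where the right side does not depend on $n$. Given $\delta>0$, we can thus fix $k$, and then $J$, such that (3.4) exceeds $(1-\delta)K_n$ with probability tending to one. On that event

$$T_{n,k,J}\ge\sqrt{2(1-\delta)K_n}-\sqrt{2\log(J/h_n)}.$$

This tends to infinity if $(1-\delta)(1+\eta)>1$.

*Step 4: fixed changes.* Choose $x_1,x_2$ such that $g_{x_1}$ and $g_{x_2}$ have different types. By Lemma A.2(ii), there is a $k$ for which the corresponding distribution functions $F_1,F_2$ of $V$ differ. Take $J>2/\|F_1-F_2\|_\infty$, and a level with $n2^{-l}$ of order $n^{w/2}$.

The empirical distribution functions $\hat F_1,\hat F_2$ of the $V_b$ in the rows at $x_1$ and $x_2$ converge uniformly, in probability, to $F_1$ and $F_2$. Let $\delta_1,\delta_2$ be the values of $\nu^{-1}\sum_j|N(B_{laj})-\mu(B_{laj})|$ in these two rows. Monotonicity between column boundaries gives

$$\|\hat F_1-\hat F_2\|_\infty\le\delta_1+\delta_2+1/J+1/M.$$

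Thus $\delta_1+\delta_2\ge1/J$ with probability tending to one. By Pinsker's inequality, one of the two rows has $\sum_jD(B_{laj})^2\ge\nu/(4J^2)$. This is of order $n^{w/2}$ and dominates the scale correction. $\square$

To see why the critical weight matters, take a bounded weak change confined to $I_n$, and suppose that the errors are observed. Then $|F_{X,\varepsilon}-F_XF_\varepsilon|$ is at most a constant times $\rho_n\min\{h_n,x(1-x)\}\{F_\varepsilon(1-F_\varepsilon)\}^{1/2}$. The drift of the process with weight exponent $\beta$ is therefore $O(\sqrt{nh_n}\,\rho_nh_n^{1/2-\beta})$. At the boundary (3.1), with $h_n\to0$, it vanishes for every $\beta<1/2$.

Next we show that neither (3.1) nor the restriction $w<4s$ can be relaxed in general. Below, $\Psi_n$ is an arbitrary sequence of tests, and $h_n\to0$.

**Theorem 3.2.** *(i) Assume (F), and fix $m$ and $\sigma$. Consider a change at $I_n=[t,t+h_n]$ of one of the following forms:*

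* *$H_{1,A}$, with $v_{n,t+h_nz}=u_z$, $v_{n,x}=0$ outside $I_n$, and uniformly bounded $u_z=\Pi u_z$;*
* *$H_{1,B}$, with $\kappa(p_z,f)=KL(p_z\|f)$ for all $z$.*

*If $K_n\le(1-\eta)\log(1/h_n)$ for some $\eta\in(0,1)$, then*

$$\inf_{t\in[1/3,1/2]}E_t\Psi_n\le E_0\Psi_n+o(1),$$

*where $E_0$ refers to the null model with the same $m$, $\sigma$ and $f$.*

*(ii) Let $f$ be logistic, and let $\psi$ be a Lipschitz function vanishing outside $[0,1]$. Consider the alternative $m=0$, $\sigma=1$, $g_{n,x}=f+\varphi_n(x)f''$, where $\varphi_n(x)=\rho_n\psi^2((x-1/3)/h_n)$. Suppose that, for some $\eta>0$,*

$$nh_n\ge n^{4s+3\eta},\qquad nh_n\rho_n^2\le n^\eta.$$

*Then the power of $\Psi_n$ is at most $o(1)$ plus its size over the null models with density $f$ that satisfy (S).*

The conditions in (i) say that $m$ and $\sigma$ are the best fitting location and scale curves under the alternative. In (ii), $f''/f$ is bounded, even and nonconstant, whereas $f'/f$ is odd and $1+yf'/f$ is even and unbounded. So $\Pi(f''/f)\ne0$, and for $\psi\neq0$ the information $K_n$ can be of order $n^\eta$.

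**Proof.** (i) We use the standard truncated second moment argument. Take $j_n=\lfloor1/(7h_n)\rfloor$ disjoint intervals with left endpoints in $[1/3,1/2]$. Let $L_j$ be the corresponding likelihood ratios with respect to the null model. Under that model and given the covariates, they are independent with mean one. Truncation at $c_n=h_n^{-(1-\eta/2)}$ gives

$$E_0\Big|j_n^{-1}\sum_jL_j-1\Big|\le2\max_jP_j(L_j>c_n)+(c_n/j_n)^{1/2}.$$

The last term tends to zero.

We may assume $K_n>0$. In the first case, $\log L_j$ has mean $K_n(1+o(1))$ and variance $O(K_n)$ under $P_j$. In the second, it is a sum of a Binomial$(n,h_n)$ number of independent, identically distributed integrable terms with mean $K_n/(nh_n)$. In both cases $\log L_j=K_n+o_P(\log(1/h_n))$, so $P_j(L_j>c_n)\to0$. The mixture of the alternatives thus approaches the null law in total variation.

(ii) The conditions imply $s<1/4$ and $\rho_n\le n^{-2s-\eta}$. Put $\ell=n^{-1-2\eta}$, and let $\zeta_0,\zeta_1,\dots$ be independent random signs. For $x=(i+\tau)\ell$ with integer $i$ and $0\le\tau<1$, define

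$$m(x)=\sqrt{2\rho_n}\;\psi\Big(\frac{x-1/3}{h_n}\Big)\Big\{\zeta_i\cos\frac{\pi\tau}2+\zeta_{i+1}\sin\frac{\pi\tau}2\Big\}.$$

This function is bounded by $C\sqrt{\rho_n}$ and has Lipschitz constant at most $C\sqrt{\rho_n}/\ell$. Its $s$-Hölder constant is at most $C\sqrt{\rho_n}\,\ell^{-s}\to0$. So, with $\sigma=1$, it defines a null model satisfying (S) for large $n$. We compare the mixture of these models with the alternative, conditionally on the covariates.

Link two covariates in $I_n$ if they are at most $2\ell$ apart. The resulting clusters involve disjoint sets of signs, and so are independent under both laws. Fix an integer $q>1/(2\eta)$. The probability that some cluster has more than $q$ points is $O(n(n\ell)^q)=o(1)$. The number of clusters with at least two points is $O_P(n^2h_n\ell)$.

The logistic density satisfies $|f^{(j)}(y+a)|\le Cf(y)$ for $|a|\le1$ and $j\le4$. Moreover, $m$ has the same law as $-m$, and $Em(x)^2=2\varphi_n(x)$. For a single point, Taylor expansion gives

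$$Ef(y-m(x))=f(y)+\varphi_n(x)f''(y)+O(\rho_n^2)f(y).$$

For a cluster of at most $q$ points, both joint densities equal $\{1+O(\rho_n)\}\prod f(y_i)$, since the linear terms average to zero. The total squared Hellinger distance is therefore

$$O_P(nh_n\rho_n^4+n^2h_n\ell\rho_n^2)=O_P(n^{-\eta}).\qquad\square$$

Finally, we consider smooth changes that need not be localized. For $\gamma,L>0$, let $\mathcal H(\gamma,L)$ contain the functions whose derivative of order $\lceil\gamma\rceil-1$ is Hölder with exponent $\gamma-\lceil\gamma\rceil+1$ and constant $L$. Put

$$\omega_\gamma=\inf\Big\{\int_{\mathbb R}\psi^2:\psi\in\mathcal H(\gamma,1),\ \psi(0)\ge1\Big\},\qquad r_n=\Big(\frac{2L^{1/\gamma}\log n}{(2\gamma+1)\,\omega_\gamma\,n}\Big)^{\gamma/(2\gamma+1)}.$$

The infimum is attained by a compactly supported function $\psi_\gamma$, which is $(1-|z|^\gamma)_+$ for $\gamma\le1$; see Leonov (1999) and Dümbgen and Spokoiny (2001).

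Fix $a\in(0,1/4]$ and a bounded function $u$ with $\int uf=0$ and $\|\Pi u\|=1$. Let $\mathcal A_n(c)$ be the set of alternatives in which $m,\sigma$ satisfy (S) and the conditional error density is $f(1+\varphi(x)u)\ge0$, where

$$\varphi\in\mathcal H(\gamma,L),\qquad\int_0^1\varphi=0,\qquad\max_{a\le x\le1-a}|\varphi(x)|\ge c\,r_n.$$

**Theorem 3.3.** *Assume (X) and (F).*

*(i) Let $2\gamma/(2\gamma+1)<w<4s$, which is possible when $s>\gamma/(4\gamma+2)$. For every $c>1$, the minimal power of $\Phi_n$ over $\mathcal A_n(c)$ tends to one.*

*(ii) Let $\Pi u=u$ and $c<1$. Every test of asymptotic level $\alpha$ has minimal power at most $\alpha+o(1)$ over $\mathcal A_n(c)$.*

*(iii) Let $s<\gamma/(4\gamma+2)$, let $f$ be logistic, and let $u$ be a positive multiple of $f''/f$. For every $c>0$, every test of asymptotic level $\alpha$ uniformly under (S) has minimal power at most $\alpha+o(1)$ over $\mathcal A_n(c)$.*

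**Proof.** (i) Take any sequence of alternatives in $\mathcal A_n(c)$, with amplitudes $\varphi_n$. It suffices to find a subsequence along which the power tends to one. We use that uniformly bounded families in $\mathcal H(\gamma,L)$, on intervals of length at least one, are equicontinuous, and that their limits belong to $\mathcal H(\gamma,L)$.

The sequence $\rho_n^*=\|\varphi_n\|_\infty$ is bounded, because $u$ takes both signs. Along a subsequence, one of three cases occurs.

*Case 1: $\rho_n^*$ has a positive limit.* We may assume that $\varphi_n\to\varphi\ne0$ uniformly. Since $\int\varphi=0$, the range of $\varphi$ contains a neighbourhood of zero. If the densities $f(1+\tau u)$ were all of one type for small $\tau$, differentiating $Q_k(f(1+\tau u))$ at $\tau=0$ would give $\Gamma_ku=0$ for all $k$. This contradicts Lemma A.2(i). Hence $H_{1,C}$ holds.

*Case 2: $\rho_n^*\to0$ and $\rho_n^*/r_n\to\infty$.* Put $\rho_n=\rho_n^*$. Let $I_n$ have length $h_n=r_n^{1/\gamma}$ and contain a maximizer $x_n$ of $|\varphi_n|$. The functions $z\mapsto\varphi_n(x_n+\rho_n^{1/\gamma}z)/\rho_n$ are equicontinuous, and $h_n=o(\rho_n^{1/\gamma})$. So, along a subsequence, $\varphi_n/\rho_n$ tends to $1$ or to $-1$ uniformly on $I_n$. Thus $H_{1,A}$ holds, with $K_n/\log n\to\infty$.

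*Case 3: $\rho_n^*=O(r_n)$.* Put $\rho_n=cr_n$ and $b_n=(\rho_n/L)^{1/\gamma}$. Choose $x_n\in[a,1-a]$ with $|\varphi_n(x_n)|\ge\rho_n$. Along a subsequence, $\varphi_n(x_n+b_nz)/\rho_n$ converges locally uniformly to some $\psi\in\mathcal H(\gamma,1)$ with $|\psi(0)|\ge1$. Choose $z_0$ with $\int_{-z_0}^{z_0}\psi^2\ge\omega_\gamma/c$. Then $H_{1,A}$ holds on $I_n=[x_n-z_0b_n,x_n+z_0b_n]$, with

$$K_n\ge\frac{nb_n\rho_n^2\omega_\gamma}{2c}=c^{1+1/\gamma}\frac{\log n}{2\gamma+1},\qquad\log(1/h_n)\sim\frac{\log n}{2\gamma+1}.$$

In the last two cases $nh_n=n^{2\gamma/(2\gamma+1)+o(1)}\le n^w$. Theorem 3.1 therefore applies in all three cases.

(ii) Take $c<c'<1$, $\rho_n=c'r_n$ and $b_n=(\rho_n/L)^{1/\gamma}$. The translates of $\rho_n\psi_\gamma(\cdot/b_n)$ give $K_n\sim(c')^{2+1/\gamma}\log(1/h_n)$, so Theorem 3.2(i) applies to them. Subtracting the mean from such a function changes the law of the sample by $O(n\rho_n^2h_n^2)=o(1)$ in squared Hellinger distance. The centred functions define members of $\mathcal A_n(c)$ for large $n$.

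(iii) In Theorem 3.2(ii) take a smooth $\psi\ne0$, $\rho_n=r_n\log n$ and $h_n=C\rho_n^{1/\gamma}$. Choose $C$ so large that the amplitude belongs to $\mathcal H(\gamma,L)$. Then $nh_n\ge n^{2\gamma/(2\gamma+1)}$ for large $n$, and $nh_n\rho_n^2$ grows like a power of $\log n$. The conditions of that theorem hold for small $\eta$. Centre the amplitude as in (ii). $\square$

The test does not use $f$, $u$ or $L$. If $s>1/4$ and $w=1$, the same test attains the constant for every $\gamma>0$. The boundary case $s=\gamma/(4\gamma+2)$ is not decided here.

## Appendix A

The following assumptions are used.

**(X)** The distribution function $F_X$ is continuous.

**(S)** There are $s\in(0,1]$ and $C_0>0$ such that, for all $x,x'$ in the support of $X$,

$$\frac{|m(x)-m(x')|}{\sigma(x')}+|\log\sigma(x)-\log\sigma(x')|\le C_0|F_X(x)-F_X(x')|^s.$$

The curves may depend on $n$.

**(F)** The density $f$ is positive and twice continuously differentiable on $\mathbb R$, and for some $C_1<\infty$,

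$$\int(1+y^4)\big\{(f'/f)^4+(f''/f)^2\big\}f\,dy\le C_1.$$

Suppose that $X$ has a density bounded away from zero on a compact interval that forms its support. Then (S) holds for all $s$-Hölder $m$ and $\sigma$ with $\inf\sigma>0$. Condition (F) holds for the normal, logistic and all Student densities, including the Cauchy density.

The first lemma shows that variation of the curves within a block has only a second-order effect.

**Lemma A.1.** *Assume (F). Let $k\ge3$ independent variables have densities $f^{\theta_1},\dots,f^{\theta_k}$, with all $|\theta_i|\le\delta$. The law of their configuration is within Hellinger distance $Ck\delta^2$ of $Q_k(f)$, where $C$ depends only on $C_1$.*

**Proof.** We may assume $\delta\le1$. For $0\le t\le1$ let $p_t=\prod_if^{t\theta_i}(y_i)$, with expectation $E_t$. Dots denote derivatives in $t$. Let $a_i$ and $b_i$ be the first and second derivatives of $f^{t\theta_i}(y_i)$, each divided by $f^{t\theta_i}(y_i)$.

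Direct differentiation and (F) give $E_ta_i=0$ and $E_ta_i^4+E_tb_i^2\le C\delta^4$. Since

$$\dot p_t/p_t=\sum_i a_i,\qquad \ddot p_t/p_t=\Big(\sum_i a_i\Big)^2+\sum_i(b_i-a_i^2),$$

we obtain

$$E_t(\dot p_t/p_t)^4+E_t(\ddot p_t/p_t)^2\le Ck^2\delta^4. \tag{A.1}$$

The density of $A$ with respect to $Q_k(f)$ is $q_t=E_0(p_t/p_0\mid A)>0$, where we use a regular conditional distribution. By (A.1) and Fubini's theorem, $t\mapsto q_t$ almost surely has an absolutely continuous derivative, and

$$\dot q_t/q_t=E_t(\dot p_t/p_t\mid A),\qquad\ddot q_t/q_t=E_t(\ddot p_t/p_t\mid A).$$

The configuration is symmetric in the observations. Hence $\dot q_0$ depends on $\theta_1,\dots,\theta_k$ only through their mean. If all $\theta_i$ are equal, then $q_t=1$ by affine invariance. It follows that $\dot q_0=0$ in general, and so

$$\sqrt{q_1}-1=\int_0^1(1-t)\sqrt{q_t}\,\Big\{\frac{\ddot q_t}{2q_t}-\frac{\dot q_t^2}{4q_t^2}\Big\}dt.$$

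Take the norm in $L^2(Q_k(f))$, and apply Minkowski's inequality, the conditional Jensen inequality and (A.1). $\square$

The second lemma shows that large blocks retain the information about shape.

**Lemma A.2.** *(i) Assume (F). If $u\in L^2(f)$ and $\int uf=0$, then*

$$\liminf_{k\to\infty}k^{-1}\|\Gamma_ku\|_2^2\ge\|\Pi u\|^2.$$

*(ii) For any two densities $g$ and $f$,*

$$\liminf_{k\to\infty}k^{-1}KL\big(Q_k(g)\|Q_k(f)\big)\ge\kappa(g,f),$$

*and $\kappa(g,f)>0$ unless $g$ and $f$ are of the same type.*

**Proof.** (i) Let $\psi$ be smooth, compactly supported, and orthogonal to $f'/f$ and $1+yf'/f$. Integration by parts gives $E\psi'(\varepsilon)=E\varepsilon\psi'(\varepsilon)=0$.

Let $y\mapsto\hat a+\hat by$ map the two quartiles of $f$ to the sample quartiles of $\varepsilon_1,\dots,\varepsilon_k$. Then $(\hat a,\hat b-1)=O_P(k^{-1/2})$. The statistic

$$H_k=k^{-1/2}\sum_i\big\{\psi((\varepsilon_i-\hat a)/\hat b)-E\psi(\varepsilon)\big\}$$

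is symmetric and affine invariant, and is thus a function of $A$. A second-order Taylor expansion shows that $H_k=k^{-1/2}\sum_i\{\psi(\varepsilon_i)-E\psi(\varepsilon)\}+o_P(1)$.

With $G_k=k^{-1/2}\sum_iu(\varepsilon_i)$, the pair $(G_k,H_k)$ therefore converges in distribution to a centred normal pair $(G,H)$, with $EGH=\int u\psi f$ and $EH^2\le\|\psi\|^2$. Let $\tau_c$ denote truncation to $[-c,c]$. Then

$$E\{G_k\tau_c(H_k)\}\le k^{-1/2}\|\Gamma_ku\|_2\,\{E\tau_c(H_k)^2\}^{1/2}.$$

The $G_k$ are uniformly integrable. Letting $k\to\infty$ and then $c\to\infty$ gives

$$\int u\psi f\le\|\psi\|\liminf_k k^{-1/2}\|\Gamma_ku\|_2.$$

The admissible $\psi$ are dense in the orthogonal complement of the two scores, since that subspace is closed and has finite codimension. Let $\psi\to\Pi u$.

(ii) We use the convergence of types theorem: if $g^{\theta_j}$ converges weakly to a nondegenerate law, that law is of the type of $g$. Together with Pinsker's inequality, this proves the last assertion.

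Let $\mathcal P_\delta$ be the set of laws within Kolmogorov distance $\delta$ of some $g^\theta$. Fix $c<\kappa(g,f)$. We claim that, for some $\delta>0$, $KL(\cdot\|f)\ge c$ on the weak closure of $\mathcal P_\delta$.

Suppose not. The sublevel set $\{KL(\cdot\|f)\le c\}$ is weakly compact, so it contains a law that lies in the closure of every $\mathcal P_\delta$. This law is absolutely continuous and is a weak limit of laws $g^{\theta_j}$. Hence it equals some $g^\theta$, contradicting $c<\kappa(g,f)$.

Let $\mathcal E_k$ be the event that the empirical distribution of the $k$ observations lies in $\mathcal P_\delta$. It is invariant under permutations and increasing affine maps, and so depends only on $A$. Under $g$, its probability tends to one. Under $f$, Sanov's theorem (Dembo and Zeitouni, 1998, Theorem 6.2.10) bounds its probability by $\exp\{-k(c-o(1))\}$. By data processing,

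$$KL\big(Q_k(g)\|Q_k(f)\big)\ge P_g(\mathcal E_k)\log\{1/P_f(\mathcal E_k)\}-\log2\ge k(c-o(1)).\qquad\square$$
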